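# THE DIMENSION OF THE FEASIBLE SET UNDER NONSMOOTH CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

A system of $l$ smooth equations with independent gradients defines a set of codimension $l$. For locally Lipschitz equations, independence can mean full rank of the Clarke generalized Jacobian, or independence of every choice of generalized gradients of the components. We ask how many dimensions the equations must remove under each condition. Under the first, the Hausdorff codimension of the feasible set is at least one, and for every $l\geqslant2$ it can be arbitrarily close to one if there are enough variables. Under the second, it is at least $\sqrt l$, and in $2^{l-1}$ variables it can be as small as $(1/2+o(1))l$. Its infimum is given exactly by the exponent of a counting problem and equals $l$ only for $l\leqslant 2$. In particular, the two conditions describe different classes of feasible sets. For directionally differentiable equations, both give codimension $l$.

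KEY WORDS: Constraint qualification, abnormal multipliers, generalized Jacobian, Hausdorff dimension, nonsmooth analysis.

Mathematics Subject Classification 2020: Primary: 49J52; Secondary: 90C30, 28A78.

## 1. INTRODUCTION

Consider a mathematical program with $l\geqslant1$ equality constraints,

$$(P)\qquad \min\ f(z)\quad\text{s.t.}\quad h_j(z)=0,\ \ j=1,\dots,l,$$

where $h=(h_1,\dots,h_l):R^k\to R^l$ is locally Lipschitz. Write $Z(h)$ for its feasible set. If $h$ is smooth and its gradients are independent, then $Z(h)$ is a manifold of dimension $k-l$. With $\partial$ denoting Clarke's generalized gradient or Jacobian, this hypothesis has two extensions at a feasible point $z$:

**(LI)** Any vectors $\xi_1\in\partial h_1(z),\dots,\xi_l\in\partial h_l(z)$ are linearly independent.

**(FR)** Every matrix in $\partial h(z)$ has rank $l$.

The value function constraint of a bilevel program led Ye and Zhu [18, §3] to study constraint qualifications for Lipschitz equalities. They put those which exclude nonzero abnormal multipliers into one category. Their Proposition 3.1 asserts that the nonsmooth Mangasarian–Fromovitz condition, which they take from Hiriart-Urruty [11], is equivalent to the triviality of the abnormal multiplier set $M^0(z)$. For $(P)$ the former condition is (LI). The latter is (FR) when $\partial h$ is the generalized Jacobian, as in their definition of $M^0(z)$. Now (LI) implies (FR), but the converse fails (Example 2.1). One may suspect that the difference lies only in how the equations are written. We test this by asking *how many dimensions $l$ equations are guaranteed to remove under each condition.*

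If all matrices in $\partial h(z)$ are invertible on one $l$-dimensional subspace, Clarke's implicit function theorem [3] makes $Z(h)$ a Lipschitz graph. Such a subspace need not exist (Izmailov [12], Bartl and Fabian [2]), and Dorsch, Jongen, Rückmann and Shikhman [6] studied its existence for piecewise smooth maps. Without it, (FR) still gives openness (Pourciau [17]), continuous selections of solutions (Arutyunov, Izmailov and Zhukovskiy [1]) and, on compact manifolds, approximation by smooth fibrations (Kondo [14]). Openness at a linear rate does not by itself control the dimension: Csörnyei [4] found a Lipschitz map $R^3\to R^2$ with this property which vanishes on a plane. We know of no earlier estimate of how far the dimension can exceed $k-l$ under (FR) or (LI).

To state the results, let $\dim$ denote Hausdorff dimension. Define $c_{FR}(l)$ as the infimum of $k-\dim Z(h)$ over all $k$ and all locally Lipschitz $h:R^k\to R^l$ which have a feasible point and satisfy (FR) at every feasible point. Define $c_{LI}(l)$ in the same way with (LI). After some general bounds in §2, we prove in §3 that

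$$c_{FR}(l)=1\quad\text{for every } l.$$

Thus any number of equations without a nonzero abnormal multiplier may remove hardly more than one equation does. In §4 we express $c_{LI}(l)$ through a counting problem and prove that

$$\max\{\sqrt l,\ 1+\lfloor\log_2 l\rfloor\}\leqslant c_{LI}(l)\leqslant \frac l2+O\big(\sqrt{l\log l}\big).$$

We also show that $c_{LI}(l)=l$ exactly when $l\leqslant2$, and that some feasible sets satisfying (FR) have no description satisfying (LI). We do not close the gap between $\sqrt l$ and $l/2$. In §5 we show that directional differentiability restores the dimension $k-l$.

## 2. GENERAL BOUNDS UNDER THE TWO CONDITIONS

In this section we localize the two conditions and find the range in which the dimension must lie. We use the following standard facts (see [7]).

- Dimension is countably stable and does not increase under Lipschitz maps. Also $\dim(E\times B)\leqslant\dim E+l$ for a ball $B\subset R^l$.
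- If the $\varepsilon$-neighbourhood of a bounded set $E\subset R^k$ has volume $O(\varepsilon^c)$, then $\dim E\leqslant k-c$.
- A self-similar set made of $M$ disjoint copies of itself at ratio $r$ has dimension $\log M/\log(1/r)$.

The rows of a matrix in $\partial h(z)$ belong to the sets $\partial h_j(z)$, so (LI) implies (FR).

**Example 2.1:** Let $h(z)=z+|z_1+z_2|(1,-1)$ on $R^2$. The matrices in $\partial h(0)$ have rows $(1+t,t)$ and $(-t,1-t)$ with $|t|\leqslant1$. Their determinant is $1$, so (FR) holds. But $(1,0)\in\partial h_1(0)$ and $(-1,0)\in\partial h_2(0)$, so (LI) fails.

Put $\Sigma:=\{\alpha\in\{-1,1\}^l:\alpha_1=1\}$ and $q:=|\Sigma|=2^{l-1}$.

**Lemma 2.1:** *Let (FR) hold at a feasible point $z^*$. There are an open ball $U$ centred at $z^*$ and a compact convex set $K$ of matrices of rank $l$ such that $\partial h(z)\subset K$ on $U$ and*

$$h(z')-h(z)\in K(z'-z)\qquad\forall z,z'\in U.\tag{1}$$

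*If (LI) holds at $z^*$, we can also find $\delta>0$ and vectors $v_\alpha\in R^k$, $\alpha\in\Sigma$, such that*

$$\alpha_j(Av_\alpha)_j\geqslant\delta\qquad\forall A\in K,\ \alpha\in\Sigma,\ j=1,\dots,l.\tag{2}$$

*Proof:* Take for $K$ a small closed neighbourhood of $\partial h(z^*)$, and use upper semicontinuity and the mean value theorem [3, Propositions 2.6.2 and 2.6.5].

Under (LI), take small closed convex neighbourhoods $K_j$ of the sets $\partial h_j(z^*)$, so that every selection from them is still independent. Let $K$ consist of the matrices whose $j$th row lies in $K_j$ for each $j$. The convex hull of $\alpha_1K_1\cup\dots\cup\alpha_lK_l$ does not contain $0$, and strict separation gives $v_\alpha$. ■

**Proposition 2.1:** *Let (FR) hold at a feasible point $z^*$. For every sufficiently small ball $U'$ centred at $z^*$,*

$$k-l\leqslant\dim(Z(h)\cap U')\leqslant k-1,$$

*and the second inequality is strict if $l\geqslant2$.*

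*Proof:* For each unit vector $u\in R^l$, the compact convex set $\{A^{\mathrm T}u:A\in K\}$ misses $0$. Separation, a partition of unity on the sphere and homogeneous extension give a Lipschitz map $v:R^l\to R^k$ with $v(0)=0$ and $\langle y,Av(y)\rangle\geqslant|y|^2$ for all $A\in K$.

Let $(z,b)$ be near $(z^*,0)$. By (1), $\langle y,h(z+v(y))-b\rangle\geqslant0$ whenever $|y|=|h(z)-b|$. Brouwer's theorem therefore gives a $y$ with

$$h(z+v(y))=b,\qquad |y|\leqslant|h(z)-b|.\tag{3}$$

Taking $b=0$, we see that the Lipschitz map $(z',y)\mapsto z'-v(y)$ sends the product of $Z(h)\cap U'$ and the unit ball onto a set with interior. This proves the lower bound.

Let $\pi$ be the orthogonal projection along $v(e_1)$, where $e_1,\dots,e_l$ is the standard basis. Suppose $h_1(z)=h_1(z')=0$ in $U$, and write $w:=z'-z=\pi w+tv(e_1)$. By (1), the first row $\xi$ of some matrix in $K$ satisfies $\langle\xi,w\rangle=0$. Since $\langle\xi,v(e_1)\rangle\geqslant1$, we get $|t|\leqslant|\xi||\pi w|$. So $\pi$ is bi-Lipschitz on $\{h_1=0\}\cap U$, which proves the upper bound.

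Now let $l\geqslant2$ and $E:=\pi(Z(h)\cap U')$. For $z\in Z(h)\cap U'$ and small $t>0$, (3) gives a point $z'$ with $h(z')=te_2$ and $|z'-z|\leqslant Ct$. This point lies in $\{h_1=0\}$ and has distance at least $t/C$ from $Z(h)\cap U'$. Hence, with a larger $C$, every point of $E$ is within $Ct$ of a point whose distance from $E$ is at least $t/C$.

Consequently there is an integer $N$ such that every small cube in $R^{k-1}$, when cut into $N^{k-1}$ equal subcubes, has a subcube missing $E$. Iteration gives $\dim E\leqslant\log(N^{k-1}-1)/\log N<k-1$. ■

## 3. THE FULL RANK CONDITION

We now show that the upper bound of Proposition 2.1 cannot be lowered by any fixed amount, however many equations there are.

**Theorem 3.1:** *Let $l\geqslant2$ and $\eta>0$. There are an integer $k$, a compact convex set $K$ of $l\times k$ matrices of rank $l$, and a Lipschitz map $h:R^k\to R^l$ such that $\partial h(z)\subset K$ for all $z$ and*

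$$\dim Z(h)>k-1-\eta.$$

*Consequently $c_{FR}(l)=1$ for every $l\geqslant1$.*

The following lemma reduces the proof to a construction at finitely many scales.

**Lemma 3.1:** *Let $K$ be a compact convex set of matrices and $A\in K$. Let $H$ be Lipschitz, with $DH\in K$ almost everywhere and $H(z)=Az$ for $|z|\geqslant\rho_0$. Suppose that $H(z)=A(z-x_\nu)$ on each of $M$ disjoint closed balls $B(x_\nu,\rho)\subset\{|z|<\rho_0\}$. Then there is a Lipschitz map $h$ with $\partial h\subset K$ everywhere and*

$$\dim Z(h)\geqslant\frac{\log M}{\log(\rho_0/\rho)}.$$

*Proof:* Put $r:=\rho/\rho_0$ and $h^0(z):=Az$. Define $h^{n+1}(z):=r\,h^n((z-x_\nu)/r)$ on $B(x_\nu,\rho)$, and $h^{n+1}:=H$ elsewhere. By induction, $h^n(z)=Az$ for $|z|\geqslant\rho_0$, the pieces agree on the boundaries of the balls, and $Dh^n\in K$ almost everywhere. Since $\sup|h^{n+1}-h^n|=O(r^n)$, the maps converge uniformly to a Lipschitz map $h$.

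Mollifications of $h^n$, and hence those of $h$, have all their derivatives in $K$. At a point where $h$ is differentiable, the derivatives of its mollifications converge to $Dh$. Therefore $\partial h\subset K$.

Finally, $h(x_\nu+rz)=rh(z)$ for $|z|\leqslant\rho_0$. So $h$ vanishes on the self-similar set generated by the maps $z\mapsto x_\nu+rz$. ■

*Proof of Theorem 3.1:* The idea is to let each variable trace the digit expansions in one common number system. Each variable omits only $l-1$ of the $J$ digit positions, and a single scalar equation per position makes the sum vanish.

*Step 1. A class of matrices of full rank.* Fix $J\geqslant l$ and unit vectors $a_1,\dots,a_J\in R^l$, any $l$ of which are independent. Put $p:=J-l+1$. For a unit vector $u$, the $p$th largest of the numbers $|\langle u,a_s\rangle|$ is positive. By compactness it is at least $4\theta$ for some $\theta\in(0,1/8]$ independent of $u$.

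Choose unit vectors $u_1,\dots,u_k$ such that every unit vector is within $\theta$ of one of them. For each $i$, choose a set $T_i$ of $p$ indices and signs $\sigma_{is}$ such that $\sigma_{is}\langle u_i,a_s\rangle\geqslant4\theta$ for $s\in T_i$. Define

$$m_i(y):=\langle u_i,y\rangle-2\theta|y|.$$

This function is concave, positively homogeneous and Lipschitz with constant $2$. Moreover,

$$m_i(u_i)\geqslant 3/4,\qquad m_i(\sigma_{is}a_s)\geqslant2\theta\quad\forall s\in T_i.$$

If $m_i(y)>0$ and $|u-u_i|\leqslant\theta$, then $\langle u,y\rangle>0$. Thus a matrix has rank $l$ whenever $m_i$ is positive at its $i$th column for every $i$. One such matrix is $A:=(u_1,\dots,u_k)$.

*Step 2. A separable map with many zeros.* Keep all these data fixed and let $N$ be a large integer. Put

$$n:=(2N+1)^p,\qquad\varepsilon:=N^{-l},\qquad\lambda:=\frac{\theta}{8N}.$$

For $d\in\{-N,\dots,N\}^{T_i}$ define

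$$g_i(d):=\frac1N\sum_{s\in T_i}\lambda^{s-1}d_s\sigma_{is}a_s,$$

so that $|g_i(d)|\leqslant2$. List these points as $g_{i1},\dots,g_{in}$ in the lexicographic order of $d$, with smaller $s$ more significant. Two consecutive points differ by $N^{-1}\lambda^{s-1}(\sigma_{is}a_s+w)$ for some $s\in T_i$, where $|w|\leqslant4N\lambda=\theta/2$. Hence

$$m_i(g_{i,\nu+1}-g_{i\nu})\geqslant\theta\lambda^{J-1}/N.\tag{4}$$

Let $t_\nu:=(\nu-1/2)/n$ for $\nu=1,\dots,n$. Define a continuous curve $\Gamma_i:R\to R^l$ by

$$\Gamma_i(t):=g_{i\nu}+\varepsilon(t-t_\nu)u_i\qquad\text{for }|t-t_\nu|\leqslant 1/(4n).$$

Make it affine on the gaps between these intervals, and give it derivative $u_i$ on the two remaining half-lines. On a gap, $\Gamma_i'=2n(g_{i,\nu+1}-g_{i\nu})-\varepsilon u_i$. By (4), for large $N$,

$$m_i(\Gamma_i')\geqslant2\theta(\theta/8)^{J-1}N^{1-l}-2\varepsilon\geqslant\varepsilon$$

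there. Thus $m_i(\Gamma_i')\geqslant\varepsilon/2$ almost everywhere on $R$. Also $|\Gamma_i(t)-tu_i|\leqslant4$ for all $t$.

Put $H_0(z):=\sum_i\Gamma_i(z_i)$, so that $|H_0(z)-Az|\leqslant4k$. Consider digit vectors $d^1,\dots,d^k$ satisfying

$$\sum_{i:\,s\in T_i}\sigma_{is}d^i_s=0,\qquad s=1,\dots,J.\tag{5}$$

In each equation we may choose all digits but one in $[-N/k,N/k]$ and solve for the last. So (5) has at least $(N/k)^{kp-J}$ solutions.

Each solution has $\sum_ig_i(d^i)=0$. It therefore determines a point $z^0=(t_{\nu_1},\dots,t_{\nu_k})$ such that

$$H_0(z)=\varepsilon A(z-z^0)\qquad\text{for }|z-z^0|_\infty\leqslant1/(4n).$$

Call these cubes *good*. They are disjoint and lie in $[0,1]^k$.

*Step 3. Modification far from the unit cube.* Define

$$\omega(z):=\min\Big\{1,\ \varepsilon\exp\frac{\operatorname{dist}(z,[0,1]^k)}{64k}\Big\},\qquad\chi:=\frac{1-\omega}{1-\varepsilon},$$

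and $H_1(z):=Az+\chi(z)(H_0(z)-Az)$. Then $H_1=H_0$ on $[0,1]^k$, and $H_1(z)=Az$ for $|z|\geqslant\rho_0$, where $\rho_0:=k+64kl\log N$.

We have $1-\chi+\chi\varepsilon=\omega$ and $|\nabla\chi|\leqslant\omega/(32k)$. The $i$th partial derivative of $H_1$ is

$$D_iH_1=(1-\chi)u_i+\chi\Gamma_i'+(D_i\chi)(H_0-Az).$$

It follows that, almost everywhere,

$$m_i(D_iH_1)\geqslant\frac\omega2-2\cdot4k\cdot\frac{\omega}{32k}\geqslant\frac\varepsilon4 .$$

*Step 4. Modification inside the good cubes.* In a good cube write $y:=z-z^0$. Put $\beta:=\varepsilon^5/(32n)$ and

$$\psi(y):=\max\big\{\varepsilon,\ \min\{1,\ (\beta/|Ay|)^{1/4},\ 2-8n|y|_\infty\}\big\},$$

where $\beta/0:=+\infty$. Let $H(z):=\psi(y)Ay$ in each good cube, and $H:=H_1$ elsewhere. Since $\psi=\varepsilon$ on the boundary of the cube, $H$ is Lipschitz.

We claim that $|Ay|\,|D_i\psi|\leqslant\psi/4$ almost everywhere. Only points with $\varepsilon<\psi<1$ need to be considered. Where $\psi$ is given by the power, the claim follows from $|u_i|=1$. Where it is given by the last entry, $|D_i\psi|\leqslant8n$, and $\psi>\varepsilon$ forces $|Ay|<\beta\varepsilon^{-4}=\varepsilon/(32n)$. This proves the claim, and hence

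$$m_i(D_iH)=m_i(\psi u_i+(D_i\psi)Ay)\geqslant\frac{3\psi}4-\frac{2\psi}4\geqslant\frac\varepsilon4 .$$

Let $K$ be the set of matrices whose $i$th column $y$ satisfies $m_i(y)\geqslant\varepsilon/4$ and $|y|\leqslant\operatorname{Lip}(H)$ for every $i$. It is compact and convex, and by Step 1 its members have rank $l$. It contains $A$, and it contains $DH$ almost everywhere.

*Step 5. Counting.* We have $\psi(y)=1$ when $|y|_\infty\leqslant1/(8n)$ and $|Ay|\leqslant\beta$. Put $\rho:=\beta/k$ and choose a maximal $3\rho$-separated subset of $\{y\in\ker A:|y|\leqslant1/(16n)\}$. By comparison of volumes it has at least

$$(48n\rho)^{-(k-l)}\geqslant N^{5l(k-l)}$$

points. For each such point $y$, put $x:=z^0+y$. The balls $B(x,\rho)$ are disjoint, and $H(z)=A(z-x)$ on $B(x,\rho)$. So Lemma 3.1 applies with

$$M\geqslant(N/k)^{kp-J}N^{5l(k-l)},\qquad\rho_0/\rho=N^{p+5l+o(1)}.$$

As $N\to\infty$, the resulting lower bound for the dimension tends to

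$$\frac{kp-J+5l(k-l)}{p+5l}=k-\frac{J+5l^2}{J+4l+1}.$$

Choosing first $J$ and then $N$ large proves the first assertion. The second follows from Proposition 2.1 and countable stability, the case $l=1$ being covered by that proposition alone. ■

## 4. THE LINEAR INDEPENDENCE CONDITION

### 4.1 Reduction to a Counting Problem

Call a set $E\subset\{0,\dots,n-1\}^\Sigma$ *mixed* if, for all distinct $x,x'\in E$ and every $j\in\{1,\dots,l\}$, the numbers

$$\alpha_j(x_\alpha-x'_\alpha),\qquad\alpha\in\Sigma,$$

include a positive one and a negative one. Let $b_l(n)$ be the largest size of a mixed set, and put

$$\gamma_l:=\limsup_{n\to\infty}\frac{\log b_l(n)}{\log n}.$$

When (LI) holds at $z^*$, we take $U$ from Lemma 2.1 and write

$$U_\varepsilon:=\{z\in U:|h(z)|\leqslant\varepsilon\}$$

for the set of nearly feasible points. If $U'$ is a smaller concentric ball, then for small $\varepsilon$ the $\varepsilon$-neighbourhood of $Z(h)\cap U'$ lies in $U_{C\varepsilon}$. Hence

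$$\operatorname{vol}U_\varepsilon=O(\varepsilon^c)\quad\Longrightarrow\quad\dim(Z(h)\cap U')\leqslant k-c.\tag{6}$$

**Theorem 4.1:** *If (LI) holds at a feasible point, then near that point $Z(h)$ has dimension at most $k-q+\gamma_l$. Conversely, for every $\eta>0$ there is a Lipschitz map $h:R^q\to R^l$ satisfying (LI) everywhere with $\dim Z(h)>\gamma_l-\eta$. Thus*

$$c_{LI}(l)=2^{l-1}-\gamma_l.$$

*Proof:* Let $2\varepsilon<\delta/n$. For $z\in R^k$, consider the set of $x\in\{0,\dots,n-1\}^\Sigma$ such that

$$z+\frac1n\sum_\alpha x_\alpha v_\alpha\in U_\varepsilon.$$

This set is mixed. Otherwise it contains $x\neq x'$ with $\alpha_j(x_\alpha-x'_\alpha)\geqslant0$ for some $j$ and all $\alpha$. By (1) and (2), the corresponding values of $h_j$ would then differ by at least $\delta/n>2\varepsilon$.

The set is empty unless $z$ lies in a fixed bounded region. Integrating its cardinality over $z$ gives $n^q\operatorname{vol}U_\varepsilon\leqslant Cb_l(n)$. Taking $n$ of order $1/\varepsilon$ and using (6) proves the first assertion.

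For the converse, let $E_0$ be a mixed set of size $b_l(n)$, and put

$$E:=\Big\{\sum_{t\geqslant0}(2n)^{-t}x^t:\ x^t\in E_0\Big\}\subset R^\Sigma.$$

Each coordinate of $\sum_{t\geqslant1}(2n)^{-t}x^t$ lies in $[0,1/2)$. So $E$ is self-similar with disjoint pieces, and $\dim E=\log b_l(n)/\log(2n)$.

Let $w$ be the difference of two points of $E$ whose expansions first differ at place $t$. Then $|w|_\infty\leqslant n(2n)^{-t}$, and for each $j$ there is an $\alpha$ with

$$\alpha_jw_\alpha\geqslant\tfrac12(2n)^{-t}\geqslant\frac{|w|_\infty}{2n}.\tag{7}$$

Define

$$K_j:=\{\xi\in R^\Sigma:1\leqslant\alpha_j\xi_\alpha\leqslant2nq\ \ \forall\alpha\},\qquad s_j(w):=\max_{\xi\in K_j}\langle\xi,w\rangle.$$

By (7), $s_j(w)\geqslant q|w|_\infty-(q-1)|w|_\infty\geqslant0$ for all $w\in E-E$. Following McShane's extension formula [16], put

$$h_j(z):=\min_{e\in E}s_j(z-e).\tag{8}$$

Then $h_j$ vanishes on $E$. Subadditivity gives $h_j(z+w)-h_j(z)\leqslant s_j(w)$ for all $z$ and $w$, so $\partial h_j(z)\subset K_j$ everywhere.

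It remains to check independence. Let $\xi^j\in K_j$ and $0\neq\mu\in R^l$. After replacing $\mu$ by $-\mu$ if necessary, there is an $\alpha\in\Sigma$ with $\mu_j\alpha_j\geqslant0$ for all $j$. Coordinate $\alpha$ of $\sum_j\mu_j\xi^j$ is then positive. Thus (LI) holds, and a suitable large $n$ gives the required dimension. ■

**Remark 4.1:** The last step is the familiar fact that a matrix containing every sign pattern as a column is an $L$-matrix [13]. The functions (8) are lower level value functions of the kind considered in [18]. Indeed, $h_j(z)$ is the minimum of $t$ over the closed set of pairs $(e,t)\in E\times R$, subject to the linear constraints $\langle\xi,z-e\rangle\leqslant t$ for the vertices $\xi$ of $K_j$.

### 4.2 How Many Dimensions Must Be Removed

The next proof uses positive definiteness in the manner of Delsarte [5]. The use of Fourier analysis for order constraints was suggested by a theorem of Sawin and Tao, quoted in [9, Proposition 1.6]. The result is a nonlinear counterpart of Forster's theorem [8], by which a matrix whose sign pattern has $l$ orthogonal rows has rank at least $\sqrt l$.

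**Theorem 4.2:** *If (LI) holds at a feasible point, then $\operatorname{vol}U_\varepsilon=O(\varepsilon^c)$ for every $0<c<\sqrt l$. Moreover,*

$$c_{LI}(l)\geqslant\max\{\sqrt l,\ 1+\lfloor\log_2l\rfloor\}.$$

*Proof:* Let $G_\alpha$, $\alpha\in\Sigma$, be independent gamma random variables with shape $c/q$ and scale $1$. Their sum $G$ has shape $c$, so $\Pr(G\leqslant t)\leqslant Ct^c$. Let $g$ be the indicator function of $U_\varepsilon$, and put

$$W_j:=\sum_\alpha\alpha_jG_\alpha v_\alpha,\qquad I:=\sum_{j=1}^l\mathbb E\int g(z)g(z+W_j)\,dz.$$

We estimate $I$ in two ways. If $z$ and $z+W_j$ both lie in $U_\varepsilon$, then (1) and (2) give

$$2\varepsilon\geqslant h_j(z+W_j)-h_j(z)\geqslant\delta G.$$

Therefore

$$I\leqslant C\varepsilon^c\operatorname{vol}U_\varepsilon.\tag{9}$$

On the other hand, let $\hat g(\zeta):=\int g(z)e^{-i\langle\zeta,z\rangle}dz$. By Plancherel's theorem,

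$$I=(2\pi)^{-k}\int|\hat g(\zeta)|^2\sum_j\mathbb E\cos\langle\zeta,W_j\rangle\,d\zeta.$$

Since $\mathbb Ee^{itG_\alpha}=(1-it)^{-c/q}$, we have $\mathbb E\cos\langle\zeta,W_j\rangle=\Phi(\zeta)\cos(cx_j)$, where

$$\Phi(\zeta):=\prod_\alpha\big(1+\langle\zeta,v_\alpha\rangle^2\big)^{-c/(2q)},\qquad x_j:=\frac1q\sum_\alpha\alpha_j\arctan\langle\zeta,v_\alpha\rangle.$$

The $l$ functions $\alpha\mapsto\alpha_j$ are orthonormal for the uniform probability on $\Sigma$. Bessel's inequality thus gives $\sum_jx_j^2\leqslant\pi^2/4$.

For all real $t$ we have $\cos t\geqslant\pi/4-t^2/\pi$. Indeed, the difference of the two sides is even, decreases on $[0,\pi/2]$, increases afterwards and vanishes at $\pi/2$. It follows that, for every $\zeta$,

$$\sum_j\cos(cx_j)\geqslant\frac\pi4(l-c^2)>0.$$

So the integrand in the formula for $I$ is nonnegative, and we may discard all $\zeta$ except those with $|\zeta|\leqslant1/\rho$, where $\rho$ is the radius of $U$. For these, $\Phi(\zeta)$ is bounded below by a positive constant and $|\hat g(\zeta)|\geqslant\cos(1)\operatorname{vol}U_\varepsilon$. Hence

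$$I\geqslant C^{-1}(\operatorname{vol}U_\varepsilon)^2,$$

with $C$ independent of $\varepsilon$. Comparison with (9) proves the volume estimate, and (6) gives $c_{LI}(l)\geqslant\sqrt l$.

For the other bound put $\mu:=1+\lfloor\log_2l\rfloor$, so that $2^{\mu-1}\leqslant l$. Form an $l\times\mu$ sign matrix whose first row is all ones and whose rows include every sign vector beginning with $1$. Its columns are $\mu$ distinct elements of $\Sigma$.

Suppose two points differ only in these $\mu$ coordinates. On these coordinates, their difference or its negative agrees weakly in sign with some row $j$. So the points cannot both belong to a mixed set. Thus $b_l(n)\leqslant n^{q-\mu}$, and Theorem 4.1 applies. ■

We can now separate the two conditions by their feasible sets.

**Corollary 4.1:** *For every $l\geqslant2$ there are a system of $l$ Lipschitz equations satisfying (FR) everywhere and a feasible point $z^*$ with the following property. No system of Lipschitz equations satisfying (LI) at $z^*$, whatever the number of equations, has the same feasible set near $z^*$.*

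*Proof:* Apply Theorem 3.1 with $\eta=1$. By countable stability there is a feasible point $z^*$ in every neighbourhood of which $Z(h)$ has dimension greater than $k-2$. In small neighbourhoods this dimension is less than $k-1$, by Proposition 2.1.

Under (LI), one equation gives local dimension $k-1$, again by Proposition 2.1. Two or more give local dimension at most $k-2$, by Theorems 4.1 and 4.2. ■

### 4.3 How Few Dimensions May Be Removed

The following construction extends the digit construction of Gowers and Long [10, Proposition 1.12].

**Theorem 4.3:** *For $1\leqslant r\leqslant l$, put $m:=\sum_{i=0}^{r-1}\binom{l-1}{i}$. Then*

$$c_{LI}(l)\leqslant\frac{2^{l-1}r}{m}.$$

*In particular, $c_{LI}(l)<l$ for all $l\geqslant3$, and $c_{LI}(l)\leqslant l/2+O(\sqrt{l\log l})$.*

*Proof:* For $\tau\in\Sigma$, let $T_\tau$ be the set of $\alpha\in\Sigma$ such that the sequence $\tau_1\alpha_1,\dots,\tau_l\alpha_l$ changes sign at most $r-1$ times. Each $T_\tau$ has $m$ elements, and each $\alpha$ belongs to $m$ of these sets.

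For $\alpha\in T_\tau$, let $P_{\tau\alpha}(t)$ be the product of the factors $2j+1-2t$ over those $j$ after which the sequence changes sign. This integer polynomial has degree less than $r$, and $P_{\tau\alpha}(j)$ has the sign $\tau_j\alpha_j$ for $j=1,\dots,l$.

On $\{0,\dots,N-1\}^{T_\tau}$, the map $d\mapsto\sum_\alpha d_\alpha P_{\tau\alpha}$ takes at most $CN^r$ values, with $C$ independent of $N$. It is therefore constant on a set $D_\tau$ with at least $N^{m-r}/C$ elements. If $w$ is the difference of two distinct elements of $D_\tau$, evaluation at $j$ gives

$$\sum_{\alpha\in T_\tau}(\alpha_jw_\alpha)\big(\alpha_jP_{\tau\alpha}(j)\big)=0.$$

The second factors are nonzero and all have the sign $\tau_j$. So the numbers $\alpha_jw_\alpha$ take both signs.

Fix an ordering of $\Sigma$. To each family $(d^\tau)\in\prod_\tau D_\tau$ assign a point $x$ as follows. Its coordinate $x_\alpha$ is the integer whose $m$ digits in base $N$, from the most significant, are the numbers $d^\tau_\alpha$ with $\alpha\in T_\tau$, taken in the order of $\tau$.

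Suppose two families first differ at $\tau$, with difference $w$. For every $\alpha\in T_\tau$ with $w_\alpha\neq0$, the difference of the coordinates $x_\alpha$ has the sign of $w_\alpha$. Thus the assigned points are distinct and form a mixed set, and

$$b_l(N^m)\geqslant(N^{m-r}/C)^q.$$

This gives $\gamma_l\geqslant q-qr/m$, and Theorem 4.1 yields the stated bound.

For $r=l-1$ the bound is $(l-1)q/(q-1)$, which is less than $l$ when $l\geqslant3$. For large $l$ and $r=\lceil l/2+\sqrt{l\log l}\rceil$, Hoeffding's inequality gives $m/q\geqslant1-l^{-2}$. This proves the last assertion. ■

For three equations we meet a known problem. A sequence of integer tuples is called *$s$-increasing* if each later term exceeds each earlier term in at least $s$ coordinates. Such sequences were studied by Loh [15] and by Gowers and Long [10]. Let $F(n)$ be the greatest length of a $3$-increasing sequence in $\{1,\dots,n\}^4$.

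**Corollary 4.2:** *We have $c_{LI}(1)=1$, $c_{LI}(2)=2$ and*

$$2<c_{LI}(3)=4-\limsup_{n\to\infty}\frac{\log F(n)}{\log n}\leqslant\frac83.$$

*Proof:* The first two values follow from Proposition 2.1 and Theorem 4.2.

For $l=3$, the vectors $(\alpha_j)_{\alpha\in\Sigma}$ are $(+,+,+,+)$, $(+,+,-,-)$ and $(+,-,+,-)$. After reversing the second and third coordinates, they and their negatives are exactly the patterns with two signs of each kind. A set is then mixed precisely when every nonzero difference has at least three positive or at least three negative entries.

The resulting tournament has no directed triangle, since around such a triangle one coordinate would increase at all three steps (see [9, Proposition 1.5]). It is therefore transitive, and $b_3(n)=F(n)$.

Deleting one coordinate turns a $3$-increasing sequence of $4$-tuples into a $2$-increasing sequence of triples. By [10, Theorem 1.13], the latter has length at most $n^{2-\varepsilon_0}$ for an absolute constant $\varepsilon_0>0$. So $c_{LI}(3)>2$. The upper bound is Theorem 4.3 with $r=2$. ■

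## 5. DIRECTIONAL DIFFERENTIABILITY AS A SUFFICIENT CONDITION FOR THE CLASSICAL DIMENSION

The excess dimension found above requires oscillation at infinitely many scales. It cannot occur for piecewise smooth or semialgebraic Lipschitz constraints, or for differences of convex functions, because all of these have one-sided directional derivatives.

**Theorem 5.1:** *Suppose that $Z(h)\neq\varnothing$ and that, at every feasible point $z$, (FR) holds and $h'(z;y)$ exists for every direction $y$. Then $Z(h)$ is covered by countably many Lipschitz graphs over subspaces of dimension $k-l$, and $\dim Z(h)=k-l$.*

*Proof:* It suffices to work in a ball $U'$ whose closure lies in the ball $U$ of Lemma 2.1. Let $\kappa>0$ be a lower bound for the $l$th singular values of the matrices in $K$. Take a smooth probability density $\phi$ supported in the unit ball, and for small $t>0$ put

$$h^t(z):=\int h(z+ty)\phi(y)\,dy.$$

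On $U'$ we have $Dh^t\in K$ and $\|D^2h^t\|\leqslant C/t$. If $z$ is feasible, then $h(z+ty)/t\to h'(z;y)$ as $t\downarrow0$. By dominated convergence, both $h^t(z)/t$ and

$$Dh^t(z)=-\int\frac{h(z+ty)}{t}\nabla\phi(y)^{\mathrm T}dy$$

have limits.

Fix $\eta:=\kappa/(2C+6)$. By separability, $Z(h)\cap U'$ is a countable union of sets $E$ with the following property. There are $b\in R^l$, $A\in K$ and $t_0>0$ such that $\operatorname{diam}E\leqslant\eta t_0$ and

$$|h^t(z)/t-b|\leqslant\eta^2,\qquad\|Dh^t(z)-A\|\leqslant\eta\qquad\forall z\in E,\ 0<t\leqslant t_0.$$

For distinct $z,z'\in E$, put $w:=z'-z$ and $t:=|w|/\eta$. Taylor's formula gives

$$|Aw|\leqslant\eta|w|+|h^t(z')-h^t(z)|+\frac{C|w|^2}{t}\leqslant(C+3)\eta|w|=\frac\kappa2|w|.$$

The component of $w$ orthogonal to $\ker A$ therefore has length at most $|w|/2$. So $E$ lies on a Lipschitz graph over $\ker A$. The lower bound for the dimension is in Proposition 2.1. ■

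## 6. CONCLUSION AND FUTURE RESEARCH

We have compared two constraint qualifications for Lipschitz equations by the size of the feasible sets they allow. Full rank of the generalized Jacobian guarantees codimension one, and no larger constant works for all numbers of variables. Independence of the generalized gradients guarantees codimension at least $\sqrt l$, but for large $l$ about half of the expected codimension can still be lost. Under directional differentiability, both conditions give codimension $l$.

Two quantitative questions remain open here. The first is the order of growth of $c_{LI}(l)$, and in particular whether it is linear. The proof of the bound $\sqrt l$ uses only the orthogonality of the sign patterns, so an improvement would have to use more of their structure. The second is the largest possible dimension for fixed $k$ and $l$, since Theorems 3.1 and 4.3 both use many variables.
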